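# One Nuisance Prior Limits Negative Interference to One Nat

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian learner who marginalizes over nuisance parameters can be led away from the true target. Sloman et al. (2024) call this *negative interference* and show that, for a given prior, it can be arbitrarily large. We show that the choice of prior alone can control it. Consider any finite target, any design policy, and any compact family of nuisance distributions, of any dimension and with any dependence on the history. Then there is a nuisance prior under which the largest drop of the log posterior of the truth below its initial value, over all time, has mean less than one nat for *every* data-generating process. With finitely many outcomes, this also holds for greedy target information gain, whose actions depend on the prior. The prior can instead be chosen to make the Bayes factor a valid sequential test, or to make the posterior eliminate wrong targets as fast as any given anytime-valid method. We determine the best constant and the attainable error rates. The prior must be matched to the policy: with $K$ actions and budget $T$, the worst-case interference of a prior that serves all policies is $\log\binom{T+K-1}{K-1}$, to within one nat.

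## 1 INTRODUCTION

In sequential optimal experimental design (sOED), a learner chooses experiments to learn about a target, such as the identity of a model or the structure of a graph. Without nuisance parameters, Bayes' rule protects this learner whatever the truth is. The log posterior of the true target increases on average, and it is unlikely ever to fall far. With nuisance parameters, these statements hold only on average over the nuisance prior. Sloman et al. (2024) show that they can fail by any amount for an individual data-generating process (DGP), and they propose spending part of the budget on identifying the nuisance distribution.

This leaves open whether negative interference is inherent in Bayesian marginalization or comes from the particular prior. The same question underlies the debate on optional stopping with Bayes factors. To our knowledge, priors whose guarantees are uniform over both time and nuisance values were known only for specially structured models, such as those with a group invariance.

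We answer the question for general models. Our results show that:

1. A suitable nuisance prior restores the nuisance-free bound on peak interference for every DGP, with no change to Bayes' rule and no need to identify the nuisance distribution (Theorem 4.3).
2. A prior with this kind of protection can also match the speed of any given anytime-valid procedure, on every DGP (Theorem 4.8).
3. The constant and the error rates that we obtain are the best possible (Theorem 4.10).
4. With two or more actions, bounded interference is in general possible only if the prior depends on the design policy (Theorem 4.11).

## 2 PRELIMINARIES

**Notation.** Logarithms are natural. $\mathcal P(\mathscr F)$ is the set of Borel probability measures on $\mathscr F$, with the weak topology.

**General formulation.** At step $t$ the learner selects an action $x_t$ from a finite set $\mathscr X$ and observes $y_t\in\mathscr Y$. The history is $h_t=(x_1,y_1,\dots,x_t,y_t)$.

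A DGP is a pair $(\theta,\phi)\in\mathscr T\times\mathscr F$. Here $\theta$ is the target, and $\phi$ indexes the distribution of the nuisance parameter $\psi$. That distribution may depend on $\theta$ and on the history. Integrating out $\psi$ gives an outcome density $q_{\theta,\phi}(y\mid x,h)$ with respect to a fixed $\sigma$-finite measure, and a likelihood
$$L_{\theta,\phi}(h_t)=\prod_{s\le t}q_{\theta,\phi}(y_s\mid x_s,h_{s-1}).$$
In the **fixed-$\psi$ formulation**, $\phi=\psi$ and $q$ does not depend on $h$. We write $\theta^\star$ for the true target.

**Assumption 2.1.** $\mathscr T$ is finite, and the target prior satisfies $0<p(\theta)<1$. The space $\mathscr F$ is compact metric, and $\phi\mapsto L_{\theta,\phi}(h)$ is continuous for all $\theta$ and $h$.

*Remark.* If $\mathscr Y$ is finite, every family meets the condition on $\mathscr F$ once its pointwise limits are added, because the kernels $q$ lie in a countable product of simplices. Some closure condition is necessary (Appendix B.4). Assumption 2.1 is in force except in Proposition 4.6 and that counterexample.

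**The learner.** A *nuisance prior* is a family $W=(W_\theta)_{\theta\in\mathscr T}$ in $\mathcal P(\mathscr F)$. It defines
$$m_\theta(h)=\int L_{\theta,\phi}(h)\,W_\theta(d\phi),\qquad m(h)=\sum_\theta p(\theta)m_\theta(h),\qquad p_t(\theta)=\frac{p(\theta)m_\theta(h_t)}{m(h_t)}.$$
A *policy* is a kernel $\pi(x\mid h)$. A *design rule* assigns a policy $\pi_W$ to each nuisance prior.

**Sequential optimal experimental design.** Let $p(y\mid x,\theta)$ and $p(y\mid x)$ be the learner's predictive densities given $h_{t-1}$. If the target is $\theta$, the learner anticipates the gain
$$r_t(x,\theta)=\mathrm{D_{KL}}\big(p(\cdot\mid x,\theta)\,\|\,p(\cdot\mid x)\big).$$
The naive design rule maximizes the expected target information gain, $\mathrm{ETIG}(x)=\sum_\theta p_{t-1}(\theta)r_t(x,\theta)$. The gain that the DGP delivers is
$$r_t^\star(x)=\mathbb E_{y\sim q_{\theta^\star,\phi}(\cdot\mid x,h_{t-1})}\log\frac{p(y\mid x,\theta^\star)}{p(y\mid x)}.$$

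**Negative interference.** Negative interference occurs when $r_t^\star<0$. We measure its accumulated effect.

**Definition 2.2 (Cumulative and peak interference).** These are
$$\Delta_t=\log\frac{p(\theta^\star)}{p_t(\theta^\star)},\qquad \Delta=\sup_{t\ge0}\Delta_t .$$

Thus $\sum_{s\le t}\mathbb E\,r_s^\star(x_s)=-\mathbb E\Delta_t\ge-\mathbb E\Delta$ whenever $\mathbb E\Delta$ is finite. We also use the Bayes factor against the truth,
$$B_t=\frac{\sum_{\theta\ne\theta^\star}p(\theta)m_\theta(h_t)}{(1-p(\theta^\star))\,m_{\theta^\star}(h_t)},\qquad B=\sup_{t\ge0}B_t\ge1 .$$
With $p^\star=p(\theta^\star)$, we have $\Delta_t=\log(p^\star+(1-p^\star)B_t)$.

## 3 RELATED WORK

**Nuisance parameters in sOED.** The setting and the notion of negative interference are due to Sloman et al. (2024). They fix the prior and vary the DGP, whereas we optimize the prior against all DGPs. Xu and Zeevi (2023) obtain frequentist regret bounds by choosing a new prior in every round. Our learner keeps one prior throughout.

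**Optional stopping.** Ville's inequality controls a Bayes factor on average over the nuisance prior. This need not give control at each nuisance value (de Heide and Grünwald, 2021). Such control is known for group-invariant models with right Haar priors (Hendriksen et al., 2021). For convex sets of single-observation laws, one least favorable pair gives tests at all sample sizes (Goldenshluger et al., 2015).

For general models, the closest result is the reverse information projection (Grünwald et al., 2024; Larsson et al., 2025). It protects one hypothesis against a fixed alternative at a sample size or stopping rule chosen in advance, and it generally changes with that choice. Our prior protects all targets against one another at all times. General anytime-valid methods exist (Ramdas et al., 2023), but they are usually not Bayesian posteriors.

**Fixed-point priors.** Turning a prior-average guarantee into a pointwise one by a fixed-point argument is the idea behind Levin's neutral measure (Levin, 1976; Gács, 2005). Müller and Norets (2016) use a fixed point to obtain credible sets with frequentist coverage. Lemma A.1 is a form of this idea, proved with the map of Nash (1951), and we do not claim it as new. Our contributions are its sequential consequences and the matching lower bounds.

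**Design-dependent inference.** Robins and Ritov (1997) show that, with a rich nuisance parameter, estimators that ignore the design can fail to be uniformly consistent. Theorem 4.11 quantifies a related obstacle with as few as two actions. It reflects the failure of maximal inequalities for general two-parameter martingales (Dubins and Pitman, 1980). Its example uses the interpolation property behind the secret sharing scheme of Shamir (1979).

## 4 CONTROLLING NEGATIVE INTERFERENCE

We ask four questions. How far can a prior limit negative interference (Theorem 4.3)? Must the learner then learn slowly (Theorem 4.8)? Can the bounds be improved (Theorem 4.10)? Can one prior serve all policies (Theorem 4.11)? Upper bounds are proved in Appendix A and lower bounds in Appendix B.

**A prior for every DGP.** The learner may keep any fraction of their original beliefs.

**Definition 4.1 (Completion).** Fix $\epsilon\in(0,1)$ and a base prior $W^0$ such that each $W^0_\theta$ has full support. A *completion* is a nuisance prior $W=\epsilon W^0+(1-\epsilon)V$, where $V$ is any nuisance prior.

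*Remark.* On the same data, the posterior of $\theta$ under a completion is at least $\epsilon\, m^0(h)/m(h)$ times its posterior under $W^0$. The base-prior mean of $\log(m^0/m)$ is a Kullback–Leibler divergence. Hence completion lowers the base-prior mean of the log posterior of the truth by at most $\log(1/\epsilon)$.

**Assumption 4.2 (Design rule).** One of the following holds.

- (a) For each history $h$ with positive likelihood under some DGP, $\pi_W(\cdot\mid h)$ is continuous in the completion $W$.
- (b) $\mathscr Y$ is finite and the rule maximizes the ETIG. Ties are broken by a randomization chosen together with the prior.

*Remark.* Case (a) includes every policy that does not depend on the prior, however adaptive it is.

**Theorem 4.3 (Guarantees for every DGP).** Let Assumption 4.2 hold. For each $\theta$, let $f_\theta:[1,\infty)\to[0,\infty)$ be nondecreasing and left-continuous, with $f_\theta(\infty)=\sup f_\theta$. There is a completion such that, for every DGP $(\theta^\star,\phi)$,
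$$\mathbb E_{\theta^\star,\phi}\,f_{\theta^\star}(B)\le\int_0^1 f_{\theta^\star}\!\left(\frac1{(1-\epsilon)u}\right)du .$$

Apart from the factor $1-\epsilon$, this is the bound that Ville's inequality gives in the absence of nuisance parameters. The prior may depend on $f$. Define
$$c(p)=\frac{1-p}{p}\log\frac1{1-p}<1 .$$

**Corollary 4.4.** Let Assumption 4.2 hold.

- (a) Some completion satisfies $\mathbb E_{\theta^\star,\phi}\Delta\le c(p^\star)+\log\frac1{1-\epsilon}$ for every DGP. For small $\epsilon$ this is less than one nat.
- (b) For each $\alpha\in(0,1)$, some completion satisfies $\mathbb P_{\theta^\star,\phi}(\exists t:B_t>1/\alpha)\le\alpha/(1-\epsilon)$ for every DGP.

Neither bound depends on the horizon, the number of actions, or the complexity of the nuisance family. If only one planned budget matters, interference can be essentially eliminated, and the learner receives the information they anticipate.

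**Proposition 4.5 (Planned budget).** Under Assumption 4.2, for each $T$ there is a completion such that every DGP satisfies
$$\mathbb E_{\theta^\star,\phi}\log\frac{p_T(\theta^\star)}{p^\star}\ \ge\ \mathbb E_{\theta^\star,\phi}\sum_{t\le T}r_t(x_t,\theta^\star)-\frac{\epsilon}{1-\epsilon}\log\frac1{p^\star}.$$

**Continuous targets and unbounded nuisance parameters.** For a general target prior, set $m=\int m_\theta\,p(d\theta)$ and $\Delta_t=\log\big(m(h_t)/m_{\theta^\star}(h_t)\big)$. This agrees with Definition 2.2.

**Proposition 4.6.** Let $\mathscr T$ be Polish, with any prior $p$. Let $\mathscr F$ be locally compact, separable and metric. Suppose that, for each nonempty $h$, the likelihood $L_{\theta,\phi}(h)$ is bounded and is jointly continuous on $\mathscr T\times(\mathscr F\cup\{\infty\})$ when we set $L_{\theta,\infty}(h)=0$. Then for each policy there is a proper nuisance prior with
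$$\mathbb E_{\theta^\star,\phi}\Delta\le1+\log4$$
for $p$-almost every $\theta^\star$ and every $\phi$.

This covers the linear model $y\sim\mathcal N(\theta x_1+\psi x_2,\sigma^2)$, where $\psi$ is Gaussian with unknown mean $\phi\in\mathbb R$ and all actions have $x_2\neq0$. Sloman et al. (2024) show that interference is unbounded in that model under a Gaussian nuisance prior.

**Speed of learning.** A prior could limit interference by keeping the posterior from moving. To rule this out, we compare with an arbitrary anytime-valid method.

**Definition 4.7 (E-process).** Fix a policy. A nonnegative adapted process $E^\theta_t$ is an *e-process against $\theta$* if $\mathbb E_{\theta,\phi}E^\theta_\tau\le1$ for every $\phi$ and every bounded stopping time $\tau$.

For example, any level-$\alpha$ sequential test of $\theta$ gives the e-process $\alpha^{-1}\mathbf 1\{\theta\text{ is rejected by time }t\}$.

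**Theorem 4.8 (The posterior matches any anytime-valid method).** Fix a policy and an e-process $E^\theta$ against each $\theta$. There is a completion with the following property. For every DGP there is a random variable $C\ge1$, with $\mathbb E_{\theta^\star,\phi}\log C\le1+\log\frac2{1-\epsilon}$, such that almost surely, for all $t$,
$$p_t(\theta^\star)\ge\frac{p^\star}{C}\qquad\text{and}\qquad\sum_\theta p_t(\theta)E^\theta_t\le\frac{C}{p^\star}.$$

In particular,
$$1-p_t(\theta^\star)\le \frac{C}{p^\star\min_{\theta\ne\theta^\star}E_t^\theta}.$$
So the posterior is consistent on every DGP on which the competing evidence against the wrong targets diverges, and it converges at least as fast. There is no penalty for the dimension of the nuisance parameter.

**Finding a prior by simulation.** A randomized version of Corollary 4.4(b) needs only a simulator. Let $|\mathscr F|=J<\infty$. Fix a horizon $T$, a number of rounds $R$, and any design rule. Start with $V^1$ uniform. In round $k$:

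1. Simulate the learner with prior $W^k=\epsilon W^0+(1-\epsilon)V^k$ once under each DGP.
2. Set $g_k(\theta,\phi)=1$ if that run has $\max_{t\le T}B_t>1/\alpha$, and $g_k(\theta,\phi)=0$ otherwise.
3. Update $V^{k+1}_\theta(\phi)\propto V^k_\theta(\phi)\exp\big(g_k(\theta,\phi)\sqrt{8(\log J)/R}\big)$.

**Proposition 4.9.** Let the learner use $W^k$, with $k$ uniform on $\{1,\dots,R\}$. Then for every DGP,
$$\mathbb P\Big(\max_{t\le T}B_t>1/\alpha\Big)\le\frac\alpha{1-\epsilon}+\sqrt{\frac{\log J}{2R}},$$
where the probability includes the simulations and the draw of $k$.

**Optimality.** Corollary 4.4(b) treats one level at a time. To treat all levels, let $a\le1$ and let $G:(0,a]\to(0,1)$ be continuous and nondecreasing. A prior *attains the error profile* $G$ if $\mathbb P_{\theta^\star,\phi}(B>1/u)\le G(u)$ for every DGP and every $u\le a$.

**Theorem 4.10 (Best constant and best error profiles).**

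- (a) Fix a target prior, a target $\theta^\star$ and $\eta>0$. There is a model with one action in which, for every nuisance prior, some $\phi$ and some deterministic time $t$ satisfy $\mathbb E_{\theta^\star,\phi}\Delta_t\ge c(p^\star)-\eta$.
- (b) If $\int_0^a du/G(u)<1$, then under Assumption 4.2 every model has a prior attaining $G$. If $\int_0^a du/G(u)>1$, some model with one action has none.

Part (a) shows that the constant cannot be lowered even if the supremum over time is moved outside the expectation. By (b), the profile $u\log^2(1/u)$ on $(0,e^{-2}]$ is attainable in all models, but no constant multiple of $u$ is. The integral has the same form as the condition for calibrators of running maxima in Shafer et al. (2011).

**The cost of not knowing the policy.** The priors above depend on the design rule. A learner may prefer to choose the prior first and remain free to use any policy.

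**Theorem 4.11 (One prior for all policies).** Consider the fixed-$\psi$ formulation with $K$ actions and budget $T$. Put
$$N=\binom{T+K-1}{K-1},\qquad \Lambda=\log\big(p^\star+(1-p^\star)N\big).$$

- (a) Every model has a completion with $\mathbb E_{\theta^\star,\phi}\max_{t\le T}\Delta_t\le\Lambda+1+\log\frac1{1-\epsilon}$ for every DGP and every policy.
- (b) Fix a target prior, a target $\theta^\star$ and $\eta>0$. There is a model in which, for every nuisance prior, some nonadaptive design and some $\phi$ satisfy $\mathbb E_{\theta^\star,\phi}\Delta_T\ge\Lambda-\eta$.

For a passive learner, $K=1$ and $\Lambda=0$. For fixed $K\ge2$, the cost grows as $(K-1)\log T$. This unbounded interference comes from the freedom to choose experiments, and no prior removes it.

## 5 ILLUSTRATING THE LIMITS

Three settings give the lower bounds. In each, $\mathscr F$ and $\mathscr Y$ are finite, and all targets other than $\theta^\star$ generate data from one *rival* law that does not depend on $\phi$.

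**A temporary change** (Theorem 4.10(a)). Under the rival law, outcomes switch permanently from 0 to 1 at a time uniform on $\{1,\dots,J\}$. Under $\theta^\star$, the nuisance value $j\in\{1,\dots,J\}$ is the time at which a temporary change ends. Draw an integer $D\ge0$ with $\mathbb P(D\ge d)=\rho^d$, where $\rho\in(0,1)$. If $D<j$, outcomes are 0 before time $j-D$, are 1 from time $j-D$ to time $j$, and are 2 afterwards. If $D\ge j$, all outcomes are 2.

A long run of ones suggests a permanent change, so the learner is most mistaken just before the run ends. No prior can allow for all ending times.

**Rare imitation** (Theorem 4.10(b)). The rival law always outputs 1. Under $(\theta^\star,j)$, with probability $\gamma_j$ the outcomes are $j$ ones followed by zeros. Otherwise they are all zeros. Longer imitations of the rival are rarer, and controlling each one uses a share of the prior mass.

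**Polynomial responses** (Theorem 4.11(b)). Outcomes are pairs in $\mathbb F_q^2$, for a large prime $q$. The rival law is uniform noise. Under $\theta^\star$, the nuisance parameter consists of

- nonnegative integers $n=(n_1,\dots,n_K)$ with sum $T$, and
- polynomials $g_k$ over $\mathbb F_q$ of degree less than $n_k$, with $g_k=0$ if $n_k=0$.

Action $k$ returns $(z,g_k(z))$ with $z$ uniform. There are $N$ choices of $n$, so every prior gives one of them mass at most $1/N$. The design that takes each action $k$ exactly $n_k$ times then produces data that look like noise.

## 6 CONCLUSION

For a given design rule, negative interference can be limited to less than one nat by the nuisance prior alone, at every time and for every DGP. Identifying the nuisance distribution is therefore not necessary for this protection. Matching the prior to the design rule is, in general, necessary.

The results have limits. They bound cumulative interference, so individual steps may still have $r_t^\star<0$. They do not ensure that a greedy rule selects informative actions, and nuisance exploration may still be needed for that purpose. The examples for Theorem 4.10 use history-dependent nuisance distributions, and we do not know whether its bounds are sharp in the fixed-$\psi$ formulation. Finally, Proposition 4.9 produces a random prior. We leave open the efficient computation of a deterministic one.

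## A PROOFS OF MATHEMATICAL RESULTS

### A.1 THREE LEMMAS

We abbreviate lower semicontinuous to lsc.

**Lemma A.1 (Fixed point).** Let $\mathscr F$ be a nonempty subset of a compact metric space $\bar{\mathscr F}$, and let $\mathscr V=\mathcal P(\bar{\mathscr F})^{\mathscr T}$. For each $\theta$ and each $\phi\in\mathscr F$, let $\ell(\cdot,\theta,\phi):\mathscr V\to[0,\infty]$ be lsc. Suppose that
$$\sum_\phi V_\theta(\phi)\,\ell(V,\theta,\phi)\le c_\theta\quad\text{for all }\theta \tag{1}$$
whenever $V$ is supported on a finite subset of $\mathscr F$. Then some $V\in\mathscr V$ satisfies $\ell(V,\theta,\phi)\le c_\theta$ for all $\theta$ and all $\phi\in\mathscr F$.

*Proof.* The space $\mathscr V$ is compact and the sets $\{V:\ell(V,\theta,\phi)\le c_\theta\}$ are closed. It therefore suffices to meet the constraints for $\phi$ in a nonempty finite set $\mathscr F'$. We do so within the product of simplices $S=\mathcal P(\mathscr F')^{\mathscr T}$.

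Choose continuous real functions $\ell_k(\cdot,\theta,\phi)$ increasing to $\ell(\cdot,\theta,\phi)$ on $S$. Put $e_\theta(\phi)=(\ell_k(V,\theta,\phi)-c_\theta)_+$ and $s_\theta=\sum_{\phi\in\mathscr F'} e_\theta(\phi)$. By Brouwer's theorem, the map
$$V_\theta(\phi)\mapsto\frac{V_\theta(\phi)+e_\theta(\phi)}{1+s_\theta}$$
has a fixed point $V^k\in S$. At this point $s_\theta V^k_\theta=e_\theta$. If $s_\theta>0$, then $V^k_\theta$ is supported where $\ell\ge\ell_k>c_\theta$, which contradicts (1).

Hence $\ell_j(V^k,\theta,\phi)\le c_\theta$ for all $j\le k$. Take a convergent subsequence of $V^k$, and then let $j\to\infty$. ∎

Call $h$ *$\theta$-possible* if $L_{\theta,\phi}(h)>0$ for some $\phi$. Its prefixes are then $\theta$-possible too. By continuity of the likelihood and full support of $W^0$, every completion has $m_\theta(h)\ge\epsilon\, m^0_\theta(h)>0$. Along such a history, the posterior and the Bayes factor against $\theta$ are therefore continuous in $V$.

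**Lemma A.2 (Transfer).** Let Assumption 4.2 hold. Let $g_\theta$ be the increasing limit, as $T\to\infty$, of nonnegative measurable functions $g_{\theta,T}(V,h_T)$ that are lsc in $V$ at each $\theta$-possible $h_T$. Suppose that, for all $\theta$ and all finitely supported $V$,
$$\sum_\phi V_\theta(\phi)\,\mathbb E_{\theta,\phi}\,g_\theta\le c_\theta .$$
This is required under $\pi_W$ in case (a), and under every policy in case (b). Then some completion satisfies $\mathbb E_{\theta,\phi}\,g_\theta\le c_\theta$ for every DGP.

*Proof.* In case (a), monotone convergence gives
$$\mathbb E_{\theta,\phi}\,g_\theta=\sup_T\int\prod_{t\le T}\pi_W(x_t\mid h_{t-1})\;L_{\theta,\phi}(h_T)\,g_{\theta,T}(V,h_T)\,dh_T . \tag{2}$$
Each integral is lsc in $V$ by Fatou's lemma, and so is their supremum. Lemma A.1 applies.

In case (b), the ETIG at any possible history is continuous in $V$, since it is the mutual information of a continuously varying law on the finite set $\mathscr T\times\mathscr Y$. Apply case (a) to the rule $\pi(x\mid h)\propto\exp(k\,\mathrm{ETIG}(x))$. This gives $V^k$ and an associated policy $\pi^k$.

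There are countably many histories. So along a subsequence, $V^k\to V$ and $\pi^k(\cdot\mid h)\to\pi(\cdot\mid h)$ for all possible $h$. The limit $\pi$ charges only maximizers of the ETIG under the limiting completion. Fatou's lemma in (2) carries the bound to $(V,\pi)$. ∎

Write $\mathbb P_{\theta,W}=\int\mathbb P_{\theta,\phi}\,W_\theta(d\phi)$, and define $\mathbb P_{\theta,V}$ in the same way under the same policy.

**Lemma A.3 (Prior-average bounds).** Fix a completion, a policy and a target $\theta=\theta^\star$.

- (a) $\mathbb P_{\theta,W}(B>b)\le1/b$ for all $b>0$.
- (b) Suppose $X\ge1$ and $\mathbb P_{\theta,W}(X>b)\le\kappa/b$ for all $b>0$, where $\kappa\ge1$. Then every nondecreasing $f\ge0$ satisfies
$$\mathbb E_{\theta,V}f(X)\le\int_0^1f\Big(\frac\kappa{(1-\epsilon)u}\Big)du .$$

*Proof.* The policy factors cancel in the likelihood ratio of the other targets' mixture to $\mathbb P_{\theta,W}$, so that ratio is $B_t$. Under $\mathbb P_{\theta,W}$ it is a nonnegative supermartingale starting at 1. Part (a) is Ville's maximal inequality for this process.

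Since $\mathbb P_{\theta,W}\ge(1-\epsilon)\mathbb P_{\theta,V}$, we have $\mathbb P_{\theta,V}(X>b)\le\min\{1,\kappa/((1-\epsilon)b)\}$. The right side is the tail of $\kappa/((1-\epsilon)U)$ for $U$ uniform on $(0,1)$. This gives (b). ∎

### A.2 PROOF OF THEOREM 4.3 AND COROLLARY 4.4

Take $g_{\theta,T}=f_\theta(\max_{t\le T}B_t)$. Since $f_\theta$ is nondecreasing and left-continuous, these functions are lsc in $V$ and increase to $f_\theta(B)$. Lemma A.3 with $\kappa=1$ supplies the hypothesis of Lemma A.2, which proves the theorem.

For Corollary 4.4(a), take $f_\theta(b)=\log(p+(1-p)b)$ with $p=p(\theta)$. Then $f_\theta(b/(1-\epsilon))\le f_\theta(b)+\log\frac1{1-\epsilon}$, and
$$\int_0^1\log\Big(p+\frac{1-p}u\Big)du=1+\int_0^1\log(pu+1-p)\,du=c(p). \tag{3}$$
For part (b), take $f_\theta(b)=\mathbf 1\{b>1/\alpha\}$. ∎

### A.3 PROOF OF PROPOSITION 4.5

Take
$$g_\theta=\sum_{t\le T}r_t(x_t,\theta)-\log p_T(\theta)\ge0 .$$
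The predictive densities are pointwise continuous in $V$. Write each divergence as the integral of the nonnegative lsc function $a\log(a/b)-a+b$ of the two densities. Fatou's lemma then shows that $g_\theta$ is lsc in $V$.

Under $\mathbb P_{\theta,W}$, each $\log p_t(\theta)$ is integrable by Lemma A.3(a). Its increment at step $t$ has conditional mean $r_t(x_t,\theta)$ given $(h_{t-1},x_t)$. So, under every policy,
$$\mathbb E_{\theta,W}\,g_\theta=\log\frac1{p(\theta)},\qquad\text{and hence}\qquad \mathbb E_{\theta,V}\,g_\theta\le\frac1{1-\epsilon}\log\frac1{p(\theta)}.$$
Apply Lemma A.2 and rearrange. ∎

### A.4 PROOF OF PROPOSITION 4.6

Let $\bar{\mathscr F}=\mathscr F\cup\{\infty\}$ be the one-point compactification, and let $w^0$ have full support on $\mathscr F$. The empty history has likelihood 1 everywhere. For $v\in\mathcal P(\bar{\mathscr F})$, put
$$m(h\mid\theta,v)=\tfrac12\int L_{\theta,\phi}(h)\,(w^0+v)(d\phi).$$
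This is bounded and jointly continuous in $(\theta,v)$.

*Finite targets.* Choose finitely supported priors $p^k$ converging weakly to $p$. Lemma A.1 requires its hypothesis only for $V$ supported in $\mathscr F$. The proof of Corollary 4.4(a), with $\epsilon=1/2$, therefore applies with $V$ ranging over measures on $\bar{\mathscr F}$. Let $V^k$ be the resulting family, and let $\Gamma^k$ be the law of $(\theta,V^k_\theta)$ for $\theta\sim p^k$. Put $m^k(h)=\int m(h\mid\theta,v)\,d\Gamma^k$. Then
$$\mathbb E_{\theta,\phi}\sup_{t\ge0}\log\frac{m^k(h_t)}{m(h_t\mid\theta,v)}\le1+\log2 \tag{4}$$
for all $(\theta,v)\in\operatorname{supp}\Gamma^k$ and all $\phi\in\mathscr F$.

*Passing to the limit.* The $\Gamma^k$ are tight. Along a subsequence they converge to some $\Gamma$ with first marginal $p$, and $m^k(h)\to\bar m(h):=\int m(h\mid\theta,v)\,d\Gamma$. Each point of $\operatorname{supp}\Gamma$ is a limit of points of $\operatorname{supp}\Gamma^k$. The supremum in (4) is nonnegative, so Fatou's lemma, applied at each finite horizon, gives (4) on $\operatorname{supp}\Gamma$ with $\bar m$ in place of $m^k$.

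*Averaging.* Let $v_\theta=\mathbb E_\Gamma[v\mid\theta]$. Since $m(h\mid\theta,v)$ is affine in $v$, we have $\bar m(h)=\int m(h\mid\theta,v_\theta)\,p(d\theta)$. Jensen's inequality for $-\log$ and Tonelli's theorem show that the bound holds at $(\theta,v_\theta)$ for $p$-almost every $\theta$ and all $\phi$.

*Removing the mass at infinity.* Set
$$W_\theta=\tfrac12\big(w^0+v_\theta|_{\mathscr F}+v_\theta(\{\infty\})\,w^0\big).$$
This is a proper prior on $\mathscr F$, and $m(h\mid\theta,v_\theta)\le m_\theta(h)\le2m(h\mid\theta,v_\theta)$. Hence $m\le2\bar m$, and the bound increases by at most $\log2$. ∎

### A.5 PROOF OF THEOREM 4.8

Put $Z_t=\sum_\theta p_t(\theta)E_t^\theta$, and let $\mathbb P_W=\sum_\theta p(\theta)\mathbb P_{\theta,W}$. For a bounded stopping time $\tau$, Bayes' rule gives
$$\mathbb E_WZ_\tau=\sum_\theta p(\theta)\,\mathbb E_{\theta,W}E^\theta_\tau\le1 .$$
Stop at the first time that $Z_t>z$, truncated at $T$, and let $T\to\infty$. This gives $\mathbb P_W(\sup_tZ_t>z)\le1/z$. Since $\mathbb P_W\ge p^\star\,\mathbb P_{\theta^\star,W}$, it follows that
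$$\mathbb P_{\theta^\star,W}\big(p^\star\sup_tZ_t>b\big)\le1/b .$$

Let $C=\max\{B,\,p^\star\sup_tZ_t\}$. Then $\mathbb P_{\theta^\star,W}(C>b)\le2/b$, and Lemma A.3(b) gives $\mathbb E_{\theta^\star,V}\log C\le1+\log\frac2{1-\epsilon}$. The finite-horizon versions of $\log C$ are nonnegative and continuous in $V$. Lemma A.2 therefore gives a completion under which this bound holds for every DGP.

The second inequality in the theorem follows from the definition of $C$. The first follows from $p^\star/p_t(\theta^\star)=p^\star+(1-p^\star)B_t\le C$. ∎

### A.6 PROOF OF PROPOSITION 4.9

Exponential weights with $J$ experts, gains in $[0,1]$ and rate $\sqrt{8(\log J)/R}$ has regret at most $\sqrt{(R/2)\log J}$ on every sequence of $R$ gain vectors (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). So, for each $(\theta,\phi)$,
$$\sum_{k\le R}g_k(\theta,\phi)\le\sum_{k\le R}\sum_{\phi'}V^k_\theta(\phi')\,g_k(\theta,\phi')+\sqrt{(R/2)\log J}.$$
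Given the earlier rounds, each inner sum has mean at most $\alpha/(1-\epsilon)$, by Lemma A.3. Take expectations and divide by $R$. The left side becomes the stated probability. ∎

### A.7 PROOF OF THE FIRST CLAIM IN THEOREM 4.10(b)

Let $I=\int_0^a du/G(u)<1$, and choose $\epsilon\le1-I$. Apply Theorem 4.3 with $f(b)=1/G(1/b)$ for $b>1/a$, and $f(b)=0$ otherwise. Every DGP then has $\mathbb Ef(B)\le I/(1-\epsilon)\le1$. For $u\le a$, the event $B>1/u$ implies $f(B)\ge1/G(u)$. Markov's inequality completes the proof. ∎

### A.8 PROOF OF THEOREM 4.11(a)

Consider the fixed design that takes every action $T$ times. Given the DGP, its outcomes are independent, and those of each action are identically distributed. Any policy with budget $T$ can therefore be run on this array, by reading the next unused outcome of the selected action.

For a count vector $n=(n_1,\dots,n_K)$, let $B_n$ be the Bayes factor computed from the first $n_k$ outcomes of each action $k$. Put $X=\max\{B_n:\sum_kn_k\le T\}$. Every policy has $\max_{t\le T}B_t\le X$.

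There are $N$ vectors $(n_2,\dots,n_K)$ with sum at most $T$. Fix one. As $n_1$ varies, the values $B_n$ lie on the Bayes factor path of the design that first takes those actions and then repeats action 1. Lemma A.3(a) and a union bound give $\mathbb P_{\theta^\star,W}(X>b)\le N/b$. By Lemma A.3(b),
$$\mathbb E_{\theta^\star,V}\log\big(p^\star+(1-p^\star)X\big)\le\Lambda+\int_0^1\log\frac1{(1-\epsilon)u}\,du=\Lambda+1+\log\frac1{1-\epsilon}.$$
Since $X$ is continuous in $V$, Lemma A.2 for the fixed design gives the result. ∎

## B DETAILS OF ILLUSTRATIVE EXAMPLES

Write $p=p^\star$ and
$$F(z)=\log\big(p+(1-p)/z\big),\qquad F(0)=\infty .$$
This function is decreasing and at least $\log p$. It is convex, because $F''(z)=z^{-2}-p^2(pz+1-p)^{-2}>0$. By (3), $\int_0^1F=c(p)$.

If a history $h_t$ has rival likelihood $\lambda>0$, then $\Delta_t=F(m_{\theta^\star}(h_t)/\lambda)$. On all histories $\Delta_t\ge\log p$, however the posterior is defined where $m=0$. The nuisance prior in this appendix is arbitrary.

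### B.1 A TEMPORARY CHANGE: PROOF OF THEOREM 4.10(a)

For $1\le s\le J$, let $h(s,d)$ consist of $s-1$ zeros followed by $d+1$ ones. Its rival likelihood is $1/J$. Its likelihood under $(\theta^\star,j)$ is $\mathbb P(D=j-s)\,\mathbf 1\{j-s\ge d\}$. Summing over $s$ and averaging over the prior gives
$$\sum_s m_{\theta^\star}(h(s,d))\le\rho^d .$$

Under $(\theta^\star,j)$ with $D=d<j$, the history at time $j$ is $h(j-d,d)$. Define
$$A_d=\frac1J\sum_{j=1}^J\mathbb E_{\theta^\star,j}[\Delta_j\mid D=d].$$
Always $A_d\ge\log p$. For $d<J$, Jensen's inequality gives
$$A_d\ge\Big(1-\frac dJ\Big)F\Big(\frac{J\rho^d}{J-d}\Big)+\frac dJ\log p .$$
These bounds do not depend on the prior. By Fatou's lemma,
$$\liminf_{J\to\infty}\ \inf_W\ \frac1J\sum_j\mathbb E_{\theta^\star,j}\Delta_j\ \ge\ \sum_{d\ge0}(\rho^d-\rho^{d+1})F(\rho^d).$$

For $u\in[\rho^{d+1},\rho^d]$ we have $F(\rho^d)\ge F(u/\rho)\ge F(u)+\log\rho$. The sum is therefore at least $c(p)+\log\rho$. Choose $\rho$ close to 1 and then $J$ large. For each prior, some $j$ does at least as badly as the average. ∎

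### B.2 RARE IMITATION: PROOF OF THE SECOND CLAIM IN THEOREM 4.10(b)

The function $1/G$ is monotone and its integral exceeds 1, so one of its lower Riemann sums exceeds 1. We can therefore choose $a\ge u_1>\dots>u_J>u_{J+1}=0$ and a small $\delta>0$ such that the numbers $\gamma_j=(1+\delta)G(u_j)$ are less than 1 and
$$\sum_{j\le J}\frac{u_j-u_{j+1}}{\gamma_j}>1 .$$
The sequence $\gamma_j$ is nonincreasing.

Suppose a prior with weights $w_j=W_{\theta^\star}(j)$ attains $G$. Put $s_j=\sum_{i\ge j}w_i\gamma_i$. After $j$ ones, the Bayes factor is $1/s_j$. Under $(\theta^\star,j)$, this history has probability $\gamma_j>G(u_j)$. Hence $s_j\ge u_j$ for every $j$. Summation by parts gives
$$1=\sum_j\frac{s_j-s_{j+1}}{\gamma_j}=\frac{s_1}{\gamma_1}+\sum_{j\ge2}s_j\Big(\frac1{\gamma_j}-\frac1{\gamma_{j-1}}\Big)\ge\sum_j\frac{u_j-u_{j+1}}{\gamma_j}>1,$$
a contradiction. ∎

### B.3 POLYNOMIAL RESPONSES: PROOF OF THEOREM 4.11(b)

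Given the prior, choose a vector $n$ whose nuisance values have total $W_{\theta^\star}$-mass at most $1/N$. Use the design that takes action $k$ exactly $n_k$ times.

Let $A$ be the set of histories in which, for every $k$ with $n_k\ge1$, the $n_k$ evaluation points are distinct and their interpolating polynomial has a nonzero coefficient of degree $n_k-1$. Under the rival law, each history has probability $q^{-2T}$. By a union bound, $A$ has rival probability $\beta\ge1-T^2/q$.

Every other vector $n'$ with sum $T$ has $n'_k<n_k$ for some $k$. Its polynomials cannot produce a history in $A$. Therefore
$$\sum_{h\in A}m_{\theta^\star}(h)\le1/N .$$

Now draw the true nuisance value uniformly among those with vector $n$. Interpolation at $n_k$ distinct points is a bijection between value vectors and polynomials of degree less than $n_k$. So each history in $A$ again has probability $q^{-2T}$. By Jensen's inequality, the average of $\mathbb E_{\theta^\star,\phi}\Delta_T$ over these nuisance values is at least
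$$\sum_{h\in A}q^{-2T}F\big(q^{2T}m_{\theta^\star}(h)\big)+(1-\beta)\log p\ \ge\ \beta F\Big(\frac1{\beta N}\Big)+(1-\beta)\log p .$$
As $q\to\infty$, the right side tends to $F(1/N)=\Lambda$, uniformly over $n$ and the prior. Some $\phi$ does at least as badly as the average. ∎

### B.4 A FAMILY THAT IS NOT CLOSED

Let the rival law be a fair coin. Under $\theta^\star$, let the coin have success probability $1/2+1/k$ for an unknown integer $k\ge3$.

By the law of large numbers, every mixture of these coins is singular to the fair coin. So $B_t\to\infty$ almost surely under the fair coin. Since $\Delta_t\ge\log p$, Fatou's lemma shows that the fair-coin mean of $\Delta_t$ tends to infinity. For fixed $t$, $\mathbb E_{\theta^\star,k}\Delta_t$ converges to that mean as $k\to\infty$. Hence $\sup_{k,t}\mathbb E_{\theta^\star,k}\Delta_t=\infty$ for every prior. ∎
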